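# Active Learning for Arbitrary Misspecified Models: Batch Designs Can Always Be Made Robust, Sequential Designs Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning methods are usually analyzed under the assumption that the target function belongs to the model, and robust versions have been developed separately for each kind of model. We show that, for batch designs, a single procedure provides robustness for all models. Take any batch method that uses $n$ labels and has generalization error $R$ under correct specification. The procedure uses $3n$ labels and has error at most $(\delta+\sqrt R)^2+O(\delta^2)$ on every bounded target within uniform distance $\delta$ of the model. The model needs no structure, and $\delta$ need not be known or small. With $N$ labels the last term becomes $O(n\delta^2/N)$, which is optimal. For sequential designs no such procedure exists. If $n_0$ labels with noise variance $\sigma^2$ are used to choose later inputs, robustness can multiply the number of labels by roughly $\exp(n_0\delta^2/2\sigma^2)$, until the cost of passive learning is reached. The constant in this exponent is sharp.

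## 1 Introduction and Problem Formulation

A real-valued function $f$ on an input space $\mathcal X$ is to be learned from labels

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

at input points selected by the learner. A point may be selected repeatedly, and every label carries fresh i.i.d. noise. We treat two settings. In the *Gaussian setting* the noise is $\mathcal N(0,\sigma^2)$. In the *general setting* it has an unknown law with mean zero and variance at most $\sigma^2$.

Let $p_t$ be the test input distribution and $\|g\|^2=\int g^2\,dp_t$. A learner $A$ with output $\widehat f$ has *generalization error*

$$G(A,f)=\mathbb E\,\|\widehat f-f\|^2 .$$

The expectation is over the noise and the random seed of the learner. In the general setting we also take the supremum over noise laws. We suppose that $|f|\le B$ holds $p_t$-almost everywhere, that $B$ and $\sigma$ are known, and that inputs can be drawn from $p_t$.¹

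A *model* is any set $\mathcal H$ of functions. We say that $A$ has *error $R$ under correct specification* if $G(A,h)\le R$ for all $h\in\mathcal H$. The target is *$\delta$-close* to $\mathcal H$ if $\sup_x|f(x)-h(x)|\le\delta$ for some $h\in\mathcal H$.

A learner has $n_0$ *steering labels* if each $x_i$ depends only on the seed and on $y_1,\dots,y_{\min(i-1,n_0)}$. It is a *batch* learner if $n_0=0$, and *sequential* otherwise. The inputs of a batch learner may be deterministic, independent or dependent. We write $p_x$ for the average of their laws and put $\|g\|_x^2=\int g^2\,dp_x$.

Sugiyama [21] studied batch learners for linear models. He showed that the classical design criterion remains valid for misspecification of size $o(n^{-1/2})$, and that an importance-weighted criterion remains valid up to size $o(1)$. He asked for a method with a guarantee when the misspecification is not small. Behind this lies a question that does not involve linearity: *does the accuracy that active learning attains under correct specification survive when the model is wrong?*

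We answer this question for arbitrary models and learners.²

- **Batch learners.** The accuracy can always be retained. Misspecification of the labels costs an additive term proportional to $\sum_i(f(x_i)-h(x_i))^2$, divided by the number of additional labels (Theorem 3). This price is optimal (Theorem 7).
- **Sequential learners.** The accuracy cannot always be retained, even when there are only two rounds. Misspecification of the steering labels costs an exponential factor in the number of labels (Theorems 6 and 8).

## 2 Existing Methods

Importance weighting gives asymptotic guarantees for misspecified parametric models [22, 17, 21, 3]. Finite-sample guarantees for arbitrary targets are known for linear models [8, 7], constrained linear models [12] and single-index models [13]. Each of these works builds a design and an estimator from the structure of its model. None transfers the guarantee of a given learner.

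For general models, Rakhlin, Sridharan and Tsybakov [19] compare correctly specified and misspecified *passive* learning under entropy conditions. Amortila, Cao and Krishnamurthy [2] avoid the amplification of uniform misspecification under covariate shift. Their bound involves $\log|\mathcal H|$ and the supremum of $dp_t/dp_x$, so it does not reflect the gain from a good design.

The closest work is the reduction of Hopkins, Kane, Lovett and Mahajan [15]. It runs a given learner on all possible labelings of its inputs, and then selects one of the outputs using fresh labels. In general there are exponentially many outputs, and the selection takes $n$ times a power of the inverse accuracy in labels. This gives up the advantage of active learning. We keep the two-step structure, but generate the candidates by perturbing the labels actually observed.

For the second step we use aggregation by mirror averaging. Throughout, let

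$$\gamma=1+4B^2/\sigma^2\ \ \text{(Gaussian setting)},\qquad \gamma=2+8B^2/\sigma^2\ \ \text{(general setting)}.$$

**Proposition 1 (cf. [5, 16, 10])** *Let $\{g_\theta\}$ be functions with values in $[-B,B]$, and let $\pi$ be a distribution of $\theta$. From $m$ labeled points drawn from $p_t$, one can construct $\widehat f$ with values in $[-B,B]$ such that, for every distribution $\rho$,*

$$\mathbb E\|\widehat f-f\|^2\le\int\|g_\theta-f\|^2\,d\rho(\theta)+\frac{2\gamma\sigma^2}{m}\,\mathrm{KL}(\rho\,\|\,\pi).$$

*In the general setting, the noise law may also depend on $x$.*

The Gaussian case is known. The general case combines the influence function of Catoni [6] with a second-order correction as in Wintenberger [23]. We prove both for completeness.

## 3 Analysis of Unmodified Learners under Misspecification

We first ask how much misspecification a learner tolerates without modification. A *run* consists of the seed, the inputs and the labels. Let $P_f$ be its law when the target is $f$, and let $\Phi$ be the standard normal distribution function. The following is a form of the composition theorem for Gaussian differential privacy [11, 20].

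**Lemma 2** *In the Gaussian setting, suppose that $\sum_i(f(x_i)-h(x_i))^2\le\sigma^2s^2$ on every run of a possibly sequential learner. Then every event $E$ satisfies*

$$P_f(E)\ge\Phi\big(\Phi^{-1}(P_h(E))-s\big).$$

For a $\delta$-close target we may take $s=\sqrt n\,\delta/\sigma$. If $\delta=o(\sigma n^{-1/2})$, the law of the output therefore changes by $o(1)$ in total variation. In this sense, the threshold found in [21] for ordinary least squares applies to every learner.

Above this threshold an unmodified learner can fail completely. Let $h_\pm$ equal $\pm\delta$ at a point $u$ and $\pm\sigma$ at a point $v$, and let $p_t$ be concentrated at $v$. Consider the learner that queries $u$ $n$ times and chooses by the sign of the mean label. Its error is $4\sigma^2\Phi(-s)$ under correct specification. On the $\delta$-close target with $f(u)=0$ and $f(v)=\sigma$, its error is $2\sigma^2$.

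## 4 New Active Learning Method

### 4.1 Batch Learners

Let $A$ be a batch learner. Write $A(\boldsymbol y)$ for its output on the label vector $\boldsymbol y$, with the seed held fixed. Given integers $K,m\ge1$ and a number $\tau>0$, define the learner $A^\sharp$ as follows.

1. Draw the inputs $x_1,\dots,x_n$ of $A$. Query each of them $K$ times, and let $\overline{\boldsymbol y}\in\mathbb R^n$ be the vector of averaged labels.
2. For $\theta\in\mathbb R^n$, let $g_\theta$ be $A(\overline{\boldsymbol y}+\theta)$ clipped to $[-B,B]$. Let $\pi=\mathcal N(0,\tau^2I_n)$.
3. Query $m$ points drawn from $p_t$, and aggregate $\{g_\theta\}$ by Proposition 1.

This learner is again a batch learner, and it uses $Kn+m$ labels. It needs no description of the model.

For any function $h$, put $\widehat f_h=A\big((h(x_i)+\xi_i)_{i=1}^n\big)$. Here the $\xi_i$ are independent, and each is an average of $K$ noise variables plus an independent $\mathcal N(0,\tau^2)$ variable. Thus $\widehat f_h$ is what $A$ would have returned if the labels had come from $h$ with noise $\xi_i$.

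**Theorem 3** *For every batch learner $A$, every target $f$ and every function $h$, the output $\widehat f$ of $A^\sharp$ satisfies*

$$\mathbb E\|\widehat f-f\|^2\le\mathbb E\|\widehat f_h-f\|^2+\gamma\,\frac{\sigma^2}{\tau^2}\,\frac nm\,\|f-h\|_x^2. \tag{1}$$

*In particular, for $K\ge2$ and $\tau^2=(1-1/K)\sigma^2$,*

$$G(A^\sharp,f)\le\inf_h\left\{\Big(\|f-h\|+\sqrt{G(A,h)}\Big)^2+\gamma\,\frac{K}{K-1}\,\frac nm\,\|f-h\|_x^2\right\}. \tag{2}$$

The reason is that misspecification can conceal only about $n\|f-h\|_x^2/\sigma^2$ nats of the information on which $A$ relies. This holds however sensitive $A$ is to its labels. Step 3 recovers the missing information at a cost of order $\sigma^2/m$ per nat.

Taking $h=f$ in (2) gives $G(A^\sharp,f)\le G(A,f)$. Hence any robustness that $A$ already has, such as that of weighted least squares in [21], is retained. Other choices of $h$ give the following.

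**Corollary 4** *Let a batch learner with $n$ labels have error $R$ under correct specification of an arbitrary model $\mathcal H$.*

*(a) There is a batch learner with $3n$ labels whose error, for every $\delta$ and every $\delta$-close target, is at most*

$$(\delta+\sqrt R)^2+2\gamma\delta^2 .$$

*(b) Suppose $p_x\le\kappa\,p_t$. For every target, with $\delta_2=\inf_{h\in\mathcal H}\|f-h\|$, the error of the same learner is at most*

$$(\delta_2+\sqrt R)^2+2\gamma\kappa\,\delta_2^2 .$$

*(c) Suppose $a\mathcal H\subseteq\mathcal H$ for $0<a\le1$. For every $\eta>0$, there is a batch learner with $n+\lceil\eta n\rceil$ labels whose error on every $\delta$-close target is at most*

$$\big(\delta+\sqrt{(1+\eta)R}\big)^2+\gamma\delta^2/\eta^2 .$$

The condition in (c) holds for linear, sparse and low-rank models, for smoothness balls, and for neural networks with a linear output layer. For such models and fixed $B/\sigma$, if $\delta^2=o(R)$, then $(1+o(1))n$ labels give error $(1+o(1))R$. When $R$ is much larger than $\sigma^2/n$, as in high-dimensional and nonparametric problems, this condition is much weaker than that of Section 3.

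Since (2) holds for each $h$ separately, it also covers a misspecified prior in Bayesian design. Suppose $A$ has average error $R$ for a random $h$. Suppose the true random target can be coupled with $h$ so that $\mathbb E\|f-h\|^2$ and $\mathbb E\|f-h\|_x^2$ are at most $\delta^2$. By Minkowski's inequality, the bound in (a) then holds for the average error.

### 4.2 Labels without Additive Noise

Gaussian perturbation is not suitable for, say, binary labels. It can be replaced by resampling, as in bagging [4].

Suppose the label at $x$ has an unknown law $Q_x$ with mean $f(x)$ and variance at most $\sigma^2$. Query each $x_i$ twice, and let $\theta\in\{1,2\}^n$ select one label from each pair. Let $g_\theta$ be the clipped output of $A$ on the selected labels. Aggregate as in the general setting, with $\pi$ uniform.

**Proposition 5** *Let $\{Q'_x\}$ be any label laws such that each density $dQ'_x/dQ_x$ takes values in an interval of length one. Let $\widehat f'$ be the output of $A$ on labels drawn from $Q'$. Then*

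$$\mathbb E\|\widehat f-f\|^2\le\mathbb E\|\widehat f'-f\|^2+4\gamma\sigma^2\,\frac nm\int\chi^2(Q'_x\,\|\,Q_x)\,dp_x(x).$$

For labels in $\{0,1\}$ with means $f$ and $h$, the condition is $|f-h|\le f(1-f)$, and the divergence is $(f-h)^2/(f(1-f))$.

### 4.3 Sequential Learners

A steering label cannot be corrected afterwards, because the corrected label would have led to different queries. We can instead repeat the learner until one run is steered well, or simulate it without making any of its queries. The second option is the Gaussian counterpart of [15].

**Theorem 6** *In the Gaussian setting, let $A$ use $n$ labels, of which $n_0$ are steering labels. Let $L,m\ge1$ be integers.*

*(a) There is a learner with at most $2nL+m$ labels such that, whenever $\sup_x|f-h|\le\delta$, its error is at most*

$$\Big(\|f-h\|+\sqrt{2G(A,h)}\Big)^2+\frac{2\gamma\,(n\delta^2+\sigma^2\log L)}{m}+4B^2e^{-L\Phi(-s)},\qquad s=\frac{\sqrt{n_0}\,\delta}{\sigma}.$$

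*(b) There is a passive learner with $m$ labels such that, whenever $\sup_x|h|\le B$, its error is at most*

$$\Big(\|f-h\|+\sqrt{G(A,h)}\Big)^2+\gamma B^2\,\frac nm .$$

For example, let $B=\sigma$, $s\ge1$ and $100\max(R,\delta^2)\le\Delta^2\le\sigma^2$. In (a) take $L=\lceil\log(16\sigma^2/\Delta^2)/\Phi(-s)\rceil$ and $m=10nL$. In (b) take $m=\lceil20n\sigma^2/\Delta^2\rceil$. For a model bounded by $\sigma$, error below $\Delta^2/2$ on all $\delta$-close targets is then attained with

$$O\Big(n\,\min\big\{\,s\,e^{s^2/2}\log(2\sigma/\Delta),\ \ \sigma^2/\Delta^2\,\big\}\Big) \tag{3}$$

labels. The next section shows that the exponential factor is necessary.

## 5 Worst-Case Examples

The noise in this section is Gaussian. The lower bounds apply to all learners, including sequential ones that know the model, $p_t$ and $\delta$. They are not restricted to procedures that call $A$.

**Batch Learners:** The term $(\delta+\sqrt R)^2$ cannot be reduced. Let $p_t$ be uniform on a large finite set, and let $\mathcal H$ consist of all functions bounded by $\sqrt R$. The zero predictor has error $R$. On a target with independent random values $\pm(\delta+\sqrt R)$, any learner with $N$ labels has average error at least $(1-N/|\mathcal X|)(\delta+\sqrt R)^2$.

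The second term of (2) is also necessary.

**Theorem 7** *Let $n$, $N\ge n$ and $\delta$ vary so that $\delta/\sigma\to0$ and $n\delta^2/\sigma^2\to\infty$. There are test distributions and finite models, bounded by $\delta$, with the following properties.*

*(a) A batch learner with $n$ labels has error $o(n\delta^2/N)$ under correct specification.*

*(b) Every learner with $N$ labels has error at least $(1-o(1))\,n\delta^2/N$ on some target $f$ for which an $h\in\mathcal H$ satisfies $\sup_x|f-h|\le\delta$ and $\|f-h\|=0$.*

Here we may take $B=\delta$, so that $\gamma\to1$. If also $N/n\to\infty$, choose $K=\lfloor\sqrt{N/n}\rfloor$ and $m=N-Kn$. Then (2) gives $(1+o(1))\,n\delta^2/N$ on these targets. In this limit, Theorem 3 is optimal including its leading constant.

**Sequential Learners:** Two rounds of queries are enough to make robustness exponentially expensive.

**Theorem 8** *There is an absolute constant $c\in(0,1)$ such that the following holds for all sufficiently large $n$. Let $n_0\le n/2$ be a power of two, let $\delta\le\Delta\le\sigma$, put $s=\sqrt{n_0}\,\delta/\sigma$, and let $1\le t\le s/2$. There are a test distribution and a finite model, bounded by $\sigma$, with the following properties.*

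*(a) A two-round learner with $n$ labels, $n_0$ of them in the first round, has error*

$$R\le4\Delta^2\big(2e^{-t^2/2}+e^{-n/40}\big)$$

*under correct specification.*

*(b) Every learner that uses at most*

$$c\,n\,\min\big\{e^{(s-2t)^2/2},\ \sigma^2/\Delta^2\big\} \tag{4}$$

*labels has error at least $\Delta^2/2$ on some $\delta$-close target bounded by $\sigma$.*

For $t=4$ we have $R\le\Delta^2/100$. Thus, for $s\ge8$ and $\Delta\ge10\delta$, the bounds (3) and (4) concern the same problem. Apart from the logarithm in (3) and absolute constants, the worst-case overhead in labels is

$$\min\left\{\exp\Big(\frac{n_0\delta^2}{2\sigma^2}+O(s)\Big),\ \frac{\sigma^2}{\Delta^2}\right\}.$$

For a concrete case, let $n$ be a power of two, $n_0=n/2$, $t=\sqrt{2\log n}$ and $s=3t$. Then $\delta^2=36\sigma^2(\log n)/n$. Fix $D\ge1$ and put $\Delta^2=c\sigma^2/D$. Under correct specification, $n$ labels give error $O(\sigma^2/n)$. On $\delta$-close targets, no learner with $Dn$ labels has worst-case error below $c\sigma^2/(2D)$. If the original learner had been a batch learner, $3n$ labels would have given error $O(\sigma^2(\log n)/n)$.

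## 6 Conclusions

For batch active regression, any guarantee proved under correct specification yields a guarantee under misspecification, at a constant factor in labels. For sequential active regression, the whole advantage over passive learning can disappear when $\delta$ exceeds $\sigma n^{-1/2}$ by a factor of order $\sqrt{\log n}$. Small uniform misspecification can thus remove the gain from reacting to labels, while the gain from a good batch design can always be kept.

These results concern the number of labels. Step 3 integrates over $n$-dimensional perturbations, and we do not claim that it can be computed efficiently. The constant $\gamma$ grows with $B/\sigma$, so the noiseless case is not covered. Finally, Theorem 8 is a worst-case statement. It would be useful to identify conditions on a model under which its sequential learners can be made robust cheaply.

## Appendix: Proofs

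### A.1 Proof of Proposition 1

Let $\beta=2\gamma\sigma^2$ and $\pi_1=\pi$. At step $k=1,\dots,m$, put $\bar g_k=\int g_\theta\,d\pi_k$ and observe a labeled point $(x,y)$. Write $d=g_\theta(x)-\bar g_k(x)$, and update $d\pi_{k+1}\propto M_k\,d\pi_k$. In the Gaussian setting use

$$M_k(\theta)=\exp\Big(-\frac{d^2+2d(\bar g_k(x)-y)}{\beta}\Big).$$

In the general setting use

$$M_k(\theta)=1-v+\frac{v^2}2,\qquad v=\frac{d^2/2+2d(\bar g_k(x)-y)}{\beta}.$$

The output is $\widehat f=m^{-1}\sum_k\bar g_k$. Put $e=\bar g_k(x)-f(x)$, and note that $\int d\;d\pi_k=0$. We claim that, given $x$ and the past,

$$\int\mathbb E_yM_k\,d\pi_k\le1,\qquad \mathbb E_y\log M_k\ge-\frac{d^2+2de}{\beta}. \tag{5}$$

In the Gaussian setting, the second relation is an equality. Moreover,

$$\mathbb E_yM_k=\exp\big(-(ad^2+2ed)/\beta\big),\qquad a=1-2\sigma^2/\beta=8B^2/\beta .$$

This is concave in $d$ wherever $2(ad+e)^2\le a\beta$, that is, wherever $|ad+e|\le2B$. The condition holds throughout the range of $d$, because $ad+e=ag_\theta(x)+(1-a)\bar g_k(x)-f(x)$. Jensen's inequality gives the first relation.

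In the general setting, $|d/2+2e|=|g_\theta(x)/2+3\bar g_k(x)/2-2f(x)|\le4B$. Hence

$$\mathbb E_yv=\frac{d^2/2+2de}{\beta},\qquad \mathbb E_yv^2\le\frac{d^2(16B^2+4\sigma^2)}{\beta^2}=\frac{d^2}\beta .$$

It follows that $\mathbb E_yM_k\le1-2de/\beta$, which gives the first relation. Since $(1-v+v^2/2)(1+v+v^2/2)\ge1$, we have $\log M_k\ge-v-v^2/2$. This gives the second.

Let $Z_k=\int M_k\,d\pi_k$, so that $\prod_kZ_k=\int\prod_kM_k\,d\pi$. The variational formula for relative entropy yields

$$\sum_k\log Z_k\ge\sum_k\int\log M_k\,d\rho-\mathrm{KL}(\rho\|\pi).$$

By (5), $\mathbb E\log Z_k\le0$. Also $d^2+2de=(g_\theta(x)-f(x))^2-(\bar g_k(x)-f(x))^2$. Taking expectations, we obtain

$$\sum_k\mathbb E\|\bar g_k-f\|^2\le m\int\|g_\theta-f\|^2d\rho+\beta\,\mathrm{KL}(\rho\|\pi).$$

Convexity of the squared norm completes the proof. ∎

### A.2 Proof of Lemma 2

We may assume $s>0$. Let $a_i=(f(x_i)-h(x_i))/\sigma$, which is determined before $y_i$ is seen. Append a fictitious Gaussian label with variance $\sigma^2$. Give it mean $0$ under $h$ and mean $\sigma a_{n+1}$ under $f$, where $a_{n+1}^2=s^2-\sum_{i\le n}a_i^2$.

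Let $\zeta_i$ be the standardized residuals under $h$, and let $W=\sum_{i\le n+1}a_i\zeta_i$. Then $dP_f/dP_h=\exp(W-s^2/2)$. Successive conditioning gives $\mathbb E_h\exp(\lambda W-\lambda^2s^2/2)=1$ for all real $\lambda$. So $W$ is $\mathcal N(0,s^2)$ under $P_h$ and $\mathcal N(s^2,s^2)$ under $P_f$.

By the Neyman–Pearson lemma, among events of $P_h$-probability $\alpha$, the event $\{W\le s\Phi^{-1}(\alpha)\}$ has the least $P_f$-probability. That probability is $\Phi(\Phi^{-1}(\alpha)-s)$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

Condition on the seed and on $\overline{\boldsymbol y}$. The labeled points of Step 3 are independent of both. Apply Proposition 1 with

$$\rho=\mathcal N\big((h(x_i)-f(x_i))_{i=1}^n,\ \tau^2I_n\big),\qquad \mathrm{KL}(\rho\|\pi)=\frac1{2\tau^2}\sum_i(f(x_i)-h(x_i))^2 .$$

If $\theta\sim\rho$, then $\overline y_i+\theta_i=h(x_i)+\overline\epsilon_i+\tau Z_i$. Here $\overline\epsilon_i$ is the averaged noise and the $Z_i$ are independent standard normal variables. After averaging over the conditioning, $A(\overline{\boldsymbol y}+\theta)$ therefore has the law of $\widehat f_h$. Clipping does not increase the distance to $f$, and the expected divergence is $n\|f-h\|_x^2/(2\tau^2)$. This proves (1).

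If $\tau^2=(1-1/K)\sigma^2$, the $\xi_i$ are i.i.d. with mean zero and variance at most $\sigma^2$. In the Gaussian setting they are exactly $\mathcal N(0,\sigma^2)$. In both settings, $\mathbb E\|\widehat f_h-h\|^2\le G(A,h)$, and Minkowski's inequality gives (2).

Parts (a) and (b) of the corollary follow with $K=2$ and $m=n$. For (c), let $\lambda=\sqrt{1+\eta}$. Apply (1) to the learner $\boldsymbol y\mapsto\lambda A(\boldsymbol y/\lambda)$, with $K=1$, $\tau^2=\eta\sigma^2$ and $m=\lceil\eta n\rceil$. The noise $\xi_i/\lambda$ is admissible, and $h/\lambda\in\mathcal H$ for $h\in\mathcal H$. Hence $\mathbb E\|\widehat f_h-h\|^2\le\lambda^2R$, and (c) follows. ∎

### A.4 Proof of Proposition 5

Condition on the seed and the pairs $(y_i,y_i')$, and put $w_i=dQ'_{x_i}/dQ_{x_i}$. Let $\rho$ select independently from the pairs, taking $y_i$ with probability $(1+w_i(y_i)-w_i(y_i'))/2$. This number lies in $[0,1]$ by assumption.

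Given $x_i$, by symmetry of the pair, the selected label falls in a set $S$ with probability

$$\mathbb E\big[1_S(y_i)(1+w_i(y_i)-w_i(y_i'))\big]=Q'_{x_i}(S).$$

So the output of $A$ on the selected labels has the law of $\widehat f'$. Bounding relative entropy by $\chi^2$ in each coordinate gives

$$\mathrm{KL}(\rho\|\pi)\le\sum_i(w_i(y_i)-w_i(y_i'))^2 .$$

Given the inputs, the right side has mean $2\sum_i\chi^2(Q'_{x_i}\|Q_{x_i})$. Apply Proposition 1. ∎

### A.5 Proof of Theorem 6

(a) Run $L$ independent copies of $A$ through their first $n_0$ labels. Let $S_l$ be the resulting state of copy $l$, including its seed. This state determines the remaining inputs. Query each of them twice and average the labels.

For $\theta=(l,\theta')$, let $g_\theta$ be the clipped output of copy $l$ when $\theta'$ is added to these averages. Under $\pi$, let $l$ be uniform and let $\theta'$ be an independent $\mathcal N(0,\sigma^2I/2)$ vector. Aggregate with $m$ further labels.

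For a state $S$, let $r(S)$ be the mean squared distance from $h$ of the output of $A$, when it is continued from $S$ with labels generated by $h$. Then $\mathbb E_hr(S)=G(A,h)$. Call $S$ *good* if $r(S)\le2G(A,h)$. A state is good with $P_h$-probability at least $1/2$. By Lemma 2, it is good with $P_f$-probability at least $\Phi(-s)$.

With probability at most $e^{-L\Phi(-s)}$ no copy is good, and the loss is then at most $4B^2$. Otherwise, condition on the states. Let $\rho$ select the first good copy and shift $\theta'$ by $h-f$ at its remaining inputs. Then $\mathrm{KL}(\rho\|\pi)\le\log L+n\delta^2/\sigma^2$. The argument of A.3 gives the first two terms of the bound.

(b) Let $\theta$ be an entire run of $A$, and let $g_\theta$ be its clipped output. Take $\pi=P_0$, the law under the zero target, which can be simulated without queries. Take $\rho=P_h$. The chain rule gives $\mathrm{KL}(P_h\|P_0)\le nB^2/(2\sigma^2)$. Apply Proposition 1 and Minkowski's inequality. ∎

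### A.6 Proof of Theorem 7

Put $s=\sqrt n\,\delta/\sigma$. Both $s$ and $n$ tend to infinity. Fix $\eta\in(0,1/4)$ and let $M=\lceil\exp((1-2\eta)^2s^2/2)\rceil$.

We first construct a code by the usual random coding argument. Draw $c_1,\dots,c_M$ independently and uniformly from $\{\pm1\}^n$. Decode $\boldsymbol y=\delta c_w+\boldsymbol\epsilon$ by maximizing $\langle c_j,\boldsymbol y\rangle$. With probability tending to one,

$$\langle c_w,\boldsymbol y\rangle\ge(1-\eta/2)n\delta\quad\text{and}\quad\sum_iy_i^2\le(1+\eta)n\sigma^2 .$$

For such $\boldsymbol y$ and any $j\ne w$, Hoeffding's inequality bounds the probability that $\langle c_j,\boldsymbol y\rangle\ge(1-\eta/2)n\delta$ by $\exp(-(1-\eta)^2s^2/2)$. By a union bound, the average decoding error tends to zero. Fix a code with this property and discard its worse half. This leaves a set $\mathcal W$ of at least $M/2$ messages whose maximal decoding error is $o(1)$.

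Let $\mathcal X$ consist of $n$ special points and the cube $\{\pm1\}^{\mathcal W}$, with $p_t$ uniform on the cube. Put $\Delta=(1-3\eta)\delta\sqrt{n/N}$. For $w\in\mathcal W$, let $h_w$ equal $\delta c_w$ on the special points and $\Delta z_w$ at a point $z$ of the cube. Querying each special point once and decoding gives error $o(\Delta^2)$. This proves (a).

Let $f_w$ be $h_w$ with its values on the special points replaced by zero. Consider any learner with $N$ labels. Projecting its output onto the ball $\|\widehat f\|\le\Delta$ does not increase its error on any $f_w$, so we assume it lies in this ball.

Let $E_w$ be the event $\int\widehat f\,z_w\,dp_t\ge\eta\Delta$. The coordinates $z_w$ are orthonormal, so at most $\eta^{-2}$ of these events occur together. Hence some $w$ has $P_0(E_w)\le2/(\eta^2M)$. Lemma 2, applied to the targets $0$ and $f_w$, gives

$$\Phi^{-1}(P_{f_w}(E_w))\le\Phi^{-1}\Big(\frac2{\eta^2M}\Big)+\frac{\sqrt N\Delta}{\sigma}=-(1-2\eta+o(1))s+(1-3\eta)s\to-\infty .$$

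Outside $E_w$ we have $\|\widehat f-f_w\|\ge(1-\eta)\Delta$. The error on $f_w$ is therefore at least $(1-o(1))(1-\eta)^2\Delta^2$. Letting $\eta$ tend to zero sufficiently slowly proves (b). ∎

### A.7 Proof of Theorem 8

In our example, a weak signal points to the block of inputs where the answer is stored. Related addressing constructions occur in query complexity [1]. To show that the block cannot be found cheaply in another way, we need a version for adaptive Gaussian queries of the principle that bounded independence plus noise is pseudorandom [14].

A random sign vector is called *$k$-wise uniform* if any $k$ of its coordinates are independent and uniform.

**Lemma 9** *Let $\zeta$ be a random sign vector. A procedure observes $y_i\sim\mathcal N(a_i\zeta_{j_i},1)$ for $i=1,\dots,N$, where $a_i\ge0$ and $j_i$ are determined by earlier observations. Suppose that $\sum_ia_i^2\le\Lambda$ always holds. Let $\varphi$ be a function of the observations with $|\varphi|\le1$, and let $j$ be an index. Between any two $(\ell+1)$-wise uniform laws of $\zeta$, each of $\mathbb E\varphi$ and $\mathbb E[\varphi\zeta_j]$ differs by at most $2^{1-\ell}e^{2\Lambda}$.*

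*Proof.* Under a reference law $Q$, draw $y_i$ from the equal mixture of $\mathcal N(a_i,1)$ and $\mathcal N(-a_i,1)$. Put $b_i=\tanh(a_iy_i)$. For fixed $\zeta$, the likelihood ratio with respect to $Q$ is $F(1)$, where

$$F(\lambda)=\prod_i(1+\lambda\zeta_{j_i}b_i)=\sum_r\lambda^rF_r .$$

Given the past, $b_i$ has mean zero under $Q$. Also, with $Z$ standard normal,

$$\mathbb E_Qb_i^2=\mathbb E_Q[b_i(1+b_i)]=\mathbb E\tanh(a_i^2+a_iZ)\le a_i^2,$$

because $\tanh$ is odd and $1$-Lipschitz. Thus, for complex $\lambda$, the conditional mean of $|1+\lambda\zeta_{j_i}b_i|^2$ is at most $\exp(|\lambda|^2a_i^2)$. Successive conditioning gives $\mathbb E_Q|F(\lambda)|^2\le\exp(|\lambda|^2\Lambda)$.

Averaging over the circle $|\lambda|=2$ yields $\sum_r4^r\,\mathbb E_QF_r^2\le e^{4\Lambda}$. Consequently,

$$\mathbb E_Q\Big|\sum_{r>\ell}F_r\Big|\le\sum_{r>\ell}2^{-r}e^{2\Lambda}=2^{-\ell}e^{2\Lambda}.$$

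For fixed observations, $\sum_{r\le\ell}F_r$ and $\zeta_j\sum_{r\le\ell}F_r$ are polynomials in $\zeta$ of degree at most $\ell+1$. Their expectations agree under the two laws, and the lemma follows. ∎

**The code.** Let $T=n-n_0\ge n/2$, $b=\lfloor T/10\rfloor$ and $\ell=\lfloor T/1000\rfloor$. Choose a uniformly random linear map $\mathbb F_2^b\to\mathbb F_2^{2T}$. Write it in signs as $w\mapsto(u(w),z(w))$, with both parts of length $T$. We need two properties.

1. For $w\ne w'$, the vectors $u(w)$ and $u(w')$ differ in at least $T/4$ coordinates.
2. For uniform $w$, the vector $(u(w),z(w))$ is $(\ell+1)$-wise uniform.

By Hoeffding's inequality, the first fails with probability at most $2^be^{-T/8}\le e^{-T/20}$. The second fails only if a nonempty set of at most $\ell+1$ coordinate functionals sums to zero. This has probability at most $2^{-b}(2000e)^{\ell+1}=o(1)$. For large $n$ we can fix a map with both properties.

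**The model.** Let $M=\lfloor\min\{e^{(s-2t)^2/2},\sigma^2/\Delta^2\}\rfloor$. Then $1\le M\le\sigma^2/\delta^2=n_0/s^2\le n_0$. Let $c_1,\dots,c_M$ be distinct rows of a Hadamard matrix of order $n_0$.

The input space consists of a pointer block of $n_0$ points, $M$ storage blocks of $T$ points each, and a test block of $T$ points. The distribution $p_t$ is uniform on the test block. For each $J\in\{1,\dots,M\}$ and $w_1,\dots,w_M\in\mathbb F_2^b$, the model contains the function equal to

$$\delta c_J\ \text{on the pointer block},\qquad\sigma u(w_j)\ \text{on storage block }j,\qquad\Delta z(w_J)\ \text{on the test block}.$$

**Proof of (a).** Query each pointer point once. The statistics $\langle c_j,\boldsymbol y\rangle/(\sigma\sqrt{n_0})$ are normal with variance one. Their mean is $s$ for $j=J$ and zero otherwise. Compare them with the threshold $s-t$. The largest fails to identify $J$ with probability at most

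$$e^{-t^2/2}+Me^{-(s-t)^2/2}\le2e^{-t^2/2}.$$

Next query each point of the selected storage block once, and take the nearest codeword $u(\widehat w)$. If the block is correct, then by property 1, $\widehat w\ne w_J$ with probability at most $2^be^{-T/8}\le e^{-n/40}$. Output $\Delta z(\widehat w)$. The loss is zero on success and at most $4\Delta^2$ otherwise.

**Proof of (b).** Let $N$ be at most the quantity in (4). We compare two random targets.

- *World 1.* Draw $J,w_1,\dots,w_M$ independently and uniformly. Take the corresponding function of the model and set it to zero on the pointer block. This target is $\delta$-close.
- *World 0.* Do the same, but put $\Delta z$ on the test block, where $z$ is an independent uniform sign vector.

In both worlds, write $z$ for the signs on the test block. We may clip the output of the learner, and write it as $\Delta\varphi_j$ at test point $j$, with $|\varphi_j|\le1$. Let

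$$C_i=\frac1T\sum_j\mathbb E_i[\varphi_jz_j],\qquad i=0,1,$$

where the subscript denotes the world. The average error in World 1 is at least $\Delta^2(1-2C_1)$. It suffices to show $C_1\le1/4$.

We first bound $C_0$. Condition on $w_1,\dots,w_M$, and let $\mu_j$ be the posterior mean of $z_j$ given the run. Pinsker's inequality and the independence of the $z_j$ give

$$\frac12\sum_j\mathbb E_0\mu_j^2\le\sum_jI(z_j;\text{run})\le I(z;\text{run})\le\frac{N\Delta^2}{2\sigma^2}.$$

The last step compares the run with one in which the test block is zero. By the Cauchy–Schwarz inequality, $C_0\le\sqrt{N\Delta^2/(\sigma^2T)}\le\sqrt{2c}$.

Next assign to each query an amplitude $a_i$. It is $1$ in storage block $J$, $\Delta/\sigma$ in the test block, and $0$ elsewhere. Let $E$ be the event $\sum_ia_i^2\le\ell/4$. In World 0 the target does not depend on $J$, so $J$ is independent of the run. Therefore

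$$\mathbb E_0\sum_ia_i^2\le N\Big(\frac1M+\frac{\Delta^2}{\sigma^2}\Big)\le\frac{2N}M\le8cT .$$

For a small absolute constant $c$, we obtain $C_0\le0.05$ and, by Markov's inequality, $\Pr_0(E^c)\le0.05$.

Finally, condition on the seed, on $J$ and on $(w_j)_{j\ne J}$. Let $\zeta$ consist of the signs on storage block $J$ and on the test block. It is $(\ell+1)$-wise uniform in both worlds. Labels outside these two blocks now have known means, which we subtract. We then divide all labels by $\sigma$.

Stop the learner just before any query that would make $\sum_ia_i^2$ exceed $\ell/4$. Both $1_E$ and $1_E\varphi_j$ are functions of the stopped run. Lemma 9 applies with $\Lambda=\ell/4$, and its bound is $2^{1-\ell}e^{\ell/2}=o(1)$. It gives $\Pr_1(E^c)\le0.05+o(1)$, and then

$$C_1\le C_0+\Pr\nolimits_0(E^c)+\Pr\nolimits_1(E^c)+o(1)\le0.15+o(1).$$

This is below $1/4$ for large $n$. Some target of World 1 therefore has error at least $\Delta^2/2$. ∎

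## Footnotes

¹ The density of $p_t$ is never used. Outputs of learners are assumed to be jointly measurable in the seed, the labels and the evaluation point.

² All proofs are given in the Appendix.
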